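\documentclass[10pt]{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}_{\{K\ge 2\}}}

\title{\textbf{A Short Proof of the Local SGD Lower Bound\\ for Heterogeneous Distributed Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower bound of Woodworth, Patel and Srebro for Local SGD on heterogeneous convex and strongly convex objectives. We show that (i) the bias caused by gradient noise, which is the hard part of the theorem, is given by an exact formula that holds across communication rounds, (ii) the triangle inequality turns this formula into the required bound, and (iii) one more lemma recovers the sharper bound of Glasgow, Yuan and Ma. No earlier lower bound is used.
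\end{abstract}

\section{Introduction}

When machines hold different data and can communicate only occasionally, they can spend the time between communications in two natural ways. Minibatch SGD spends it estimating a single gradient accurately. Local SGD spends it taking steps on each machine's own objective. Do these extra steps help? \citet[Theorem 2]{wps} proved a lower bound showing that, in the worst case, they do not once the heterogeneity exceeds a small threshold. That lower bound is the basis of their comparison of the two methods, and it is the theorem we reprove. Their upper bounds and their algorithm-independent lower bound are separate results, which we do not treat.

The bound has three terms. One comes from heterogeneity, one from the bias that noise creates on a non-quadratic objective, and one from statistical error. The proof in \cite{wps} derives the first. For the second it imports an estimate from the homogeneous analysis of \citet{wetal}, and for the third it cites \citet{ny}.

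Most of the work lies in the imported estimate. Its proof bounds the mean of SGD after two steps and after three steps, separates cases according to the starting mean, chains these blocks according to the parity of the number of steps, and then carries the result from round to round. \citet{gym} later obtained the sharp bias term by a technical comparison of SGD under Gaussian noise with gradient descent. \citet{limits} strengthened the heterogeneity terms in the convex case, relying on \cite{gym} for the noise. Further lower bounds, under second-order and uniform heterogeneity, appear in \citet{smooth}.

Does one need to follow the iterates so closely? In this paper we show that one does not. The derivative of the piecewise quadratic in the hard instance is a linear function minus a multiple of the absolute value. The mean of the output is therefore \emph{exactly} a positively weighted sum of the expected absolute values of the earlier iterates. Each local step adds fresh noise, so these absolute values cannot be small. This replaces the block estimates, the case analysis and the induction in the bias argument. Direct calculations handle the other two terms, and the complete proof is Appendix~\ref{app:main}.

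\section{Setup}

We use the model of \cite{wps}. There are $M$ machines, and the objective is
\[
F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad F_m(x)=\E_{z\sim\mathcal D^m}f(x;z),
\]
with minimizer $x^*$ and minimum $F^*$.

\textbf{Local SGD} runs for $R$ rounds of $K$ steps, and we write $T=KR$. It starts from $x_0^m=0$ and, with a fixed stepsize $\eta\ge0$ and independent samples $z_t^m\sim\mathcal D^m$, sets
\[
x_{t+1}^m=
\begin{cases}
x_t^m-\eta\nabla f(x_t^m;z_t^m) & K\nmid t+1,\\[2pt]
\frac1M\sum_{j=1}^M\big(x_t^j-\eta\nabla f(x_t^j;z_t^j)\big) & K\mid t+1.
\end{cases}
\]
As in the lower bound of \cite{wps}, the output $\hat x$ is the common iterate at time $T$. Its error is $\err=\E F(\hat x)-F^*$.

Every $f(\cdot;z)$ is convex and \textbf{$H$-smooth}. The \textbf{variance} satisfies $\E_{z\sim\mathcal D^m}\|\nabla f(x;z)-\nabla F_m(x)\|^2\le\sigma^2$ for all $x$ and $m$. The \textbf{heterogeneity} is
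\[
\zeta_*^2=\frac1M\sum_{m=1}^M\|\nabla F_m(x^*)\|^2 ,
\]
which is necessarily zero when $M=1$. The \textbf{convex assumptions} add that $\|x^*\|\le B$. The \textbf{strongly convex assumptions} add instead that each $F_m$ is $\lambda$-strongly convex and that $F(0)-F^*\le\Delta$. The parameters $H,B,\lambda,\Delta$ are positive, $c$ denotes a positive universal constant, and $[a]_+=\max\{a,0\}$.

\section{The lower bound for Local SGD}

The following is Theorem 2 of \cite{wps}, with its boundary cases made explicit.

\begin{theorem}\label{thm:main}
Let $M,K,R\ge1$ and $\sigma,\zeta_*\ge0$, with $\zeta_*=0$ if $M=1$. There is an instance on $\R^4$ satisfying the convex assumptions on which, for every fixed stepsize,
\[
\err\ge c\,\min\left\{HB^2,\ \min\left\{\frac{HB^2}{R},\frac{(H\zeta_*^2B^4)^{1/3}}{R^{2/3}}\right\}+\one\frac{(H\sigma^2B^4)^{1/3}}{K^{2/3}R^{2/3}}+\frac{\sigma B}{\sqrt{MKR}}\right\}.
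\]
For $H\ge16\lambda$, there is an instance on $\R^4$ satisfying the strongly convex assumptions on which, for every fixed stepsize,
\[
\err\ge c\left(\min\left\{\Delta e^{-6\lambda R/H},\frac{H\zeta_*^2}{\lambda^2R^2}\right\}+\one\min\left\{\Delta,\frac{H\sigma^2}{\lambda^2K^2R^2}\right\}+\min\left\{\Delta,\frac{\sigma^2}{\lambda MKR}\right\}\right).
\]
\end{theorem}

The statement printed in \cite{wps} omits the indicator, the outer cap $HB^2$, and the cap $\Delta$ on the last term. It is false without them, as Appendix~\ref{app:boundary} shows. The rates, the dimension, the exponent $6$ and the range $H\ge16\lambda$ are unchanged.

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. On the one non-quadratic coordinate of the instance, a local step has the form
\[
y\ \longmapsto\ (1-\alpha)y+\frac\alpha2|y|-\eta\xi,\qquad \alpha=\frac{\eta H}{4},
\]
where $\xi$ is the noise. Communication does not change the average over machines. Averaging over machines and noise, and unrolling, thus gives
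\[
\E\hat y=\frac\alpha2\sum_{t<T}(1-\alpha)^{T-1-t}\cdot\frac1M\sum_m\E|y_t^m| .
\]
All terms are nonnegative, and $\E|y_t^m|\ge\eta\,\E|\xi|$ except at the start of a round. Summing a geometric series finishes the bias estimate.

\paragraph{Relation to earlier proofs.}
Our instance is a small modification of the one in \cite{wps}. Its first three coordinates come from \cite{wetal}, and the use of two quadratics with different curvatures in the fourth goes back to \citet{scaffold}. Our treatment of that coordinate is a shortened form of the argument in \cite{wps}. We add noise to the first coordinate, so that a standard bias--variance calculation gives the statistical term on the same instance. Tracking the machine average between communications is familiar from upper bounds \cite{stich}. Piecewise quadratics, together with estimates for absolute values of sums of random signs, also underlie lower bounds for shuffled SGD \cite{rgp,yrs}. Our contribution is the treatment of the bias in Lemmas~\ref{lem:bias} and~\ref{lem:window}.

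\section{The same formula gives the sharp dependence on $K$}

Is the short argument limited to the factor $K^{-2/3}$, which is now known to be loose? It is not. A better lower bound on $\E|y_t^m|$ gives the sharp factor $K^{-1/3}$. It also gives a heterogeneity term under the more restrictive condition
\begin{equation}\label{eq:uniform}
\sup_x\max_m\|\nabla F_m(x)-\nabla F(x)\|\le\bar\zeta .
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $K\ge2$, $M,R\ge1$ and $\sigma,\bar\zeta\ge0$, with $\bar\zeta=0$ if $M=1$. There are instances on $\R^3$ satisfying \eqref{eq:uniform} on which, for every fixed stepsize,
\begin{align*}
\err&\ge c\min\left\{HB^2,\ \frac{HB^2}{T}+\min\left\{\frac{\bar\zeta^2}{H},\frac{(H\bar\zeta^2B^4)^{1/3}}{R^{2/3}}\right\}+\min\left\{\frac{\sigma B}{\sqrt T},\frac{(H\sigma^2B^4)^{1/3}}{K^{1/3}R^{2/3}}\right\}+\frac{\sigma B}{\sqrt{MT}}\right\},\\
\err&\ge c\min\left\{\Delta,\ \Delta e^{-6\lambda T/H}+\min\left\{\frac{\bar\zeta^2}{H},\frac{H\bar\zeta^2}{\lambda^2R^2}\right\}+\min\left\{\frac{\sigma^2}{\lambda T},\frac{H\sigma^2}{\lambda^2KR^2}\right\}+\frac{\sigma^2}{\lambda MT}\right\},
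\end{align*}
the first under the convex assumptions and the second under the strongly convex assumptions with $H\ge16\lambda$.
\end{theorem}

The convex rate is due to \citet{gym} in terms of $\zeta_*$, and to \citet{smooth} under uniform heterogeneity. Our proof, in Appendix~\ref{app:sharp}, handles noise and heterogeneity with one inequality. It is not needed for Theorem~\ref{thm:main}.

\section{Discussion}

To bound the bias of Local SGD, it is enough to know the expected distance of the local iterates from the point where the curvature changes. We never need to know on which side they lie, or how the law at the end of a round depends on its starting point. Like the theorem of \cite{wps}, our results concern the final iterate with one fixed stepsize. They do not cover a separate outer stepsize, and they do not include the bound $HB^2/R$ at $\zeta_*=0$, which \citet{limits} obtain from a different quadratic instance.

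\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $0<\lambda\le H/16$ and $\Delta>0$. Set $\zeta_m=\gamma$ on $\lfloor M/2\rfloor$ machines, $\zeta_m=-\gamma$ on $\lfloor M/2\rfloor$ others, and $\zeta_m=0$ on the remaining machine, if there is one. Choose $\gamma\ge\zeta_*$ so that $\frac1M\sum_m\zeta_m^2=\zeta_*^2$. Then
\begin{equation}\label{eq:signs}
\frac1M\sum_m[\zeta_m]_+=\frac1M\sum_m[-\zeta_m]_+\ge\frac{\zeta_*}{3}.
\end{equation}
Let $h_m=\lambda$ if $\zeta_m>0$ and $h_m=H/2$ otherwise. Machine $m$ draws $z=(m,\xi)$, where $\xi=\pm s$ with equal probability and $s=\sigma/\sqrt2$. For $x=(u,v,y,w)$, define
\begin{gather*}
f(x;(m,\xi))=\frac\lambda2(u-u^*)^2+\frac H2(v-v^*)^2+\phi(y)+\frac{h_m}{2}w^2-\zeta_mw+\xi\,(u+y),\\
u^*=\sqrt{\Delta/\lambda},\qquad v^*=\sqrt{\Delta/H},\qquad \phi(y)=\frac H{16}\big(2y^2-y|y|\big).
\end{gather*}
The derivative $\phi'(y)=\frac H4y-\frac H8|y|$ has slopes $H/8$ and $3H/8$, so every $f(\cdot;z)$ is $H$-smooth and $\lambda$-strongly convex. The variance is $2s^2=\sigma^2$. The minimizer of $F$ is $x^*=(u^*,v^*,0,0)$, the heterogeneity is $\zeta_*^2$, and
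\[
F(0)-F^*=\Delta,\qquad \|x^*\|^2\le2\Delta/\lambda .
\]
Since at least half of the $h_m$ equal $H/2$,
\begin{equation}\label{eq:gap}
F(x)-F^*\ge\frac\lambda2(u-u^*)^2+\frac H2(v-v^*)^2+\frac H{16}y^2+\frac H8w^2 .
\end{equation}
Local SGD updates each coordinate separately. We write $\hat x=(\hat u,\hat v,\hat y,\hat w)$ and start with $\hat y$.

\begin{lemma}\label{lem:bias}
Let $\eta\le2/H$, and put $\alpha=\eta H/4$, $q=1-\alpha$ and $a_t=\frac1M\sum_m\E|y_t^m|$. Then
\begin{equation}\label{eq:identity}
\E\hat y=\frac\alpha2\sum_{t=0}^{T-1}q^{T-1-t}a_t .
\end{equation}
In particular, $\E\hat y\ge\frac{\eta s}{4}(1-q^T)$ when $K\ge2$.
\end{lemma}

\begin{proof}
A local step sends $y$ to $qy+\frac\alpha2|y|-\eta\xi$, and communication preserves the average over machines. So $b_t=\frac1M\sum_m\E y_t^m$ satisfies $b_0=0$ and $b_{t+1}=qb_t+\frac\alpha2a_t$ for every $t$, which gives \eqref{eq:identity}.

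If $K\nmid t$, then $y_t^m=Y-\eta\xi$ with $\xi$ independent of $Y$. Since $|Y-\eta s|+|Y+\eta s|\ge2\eta s$, we get $a_t\ge\eta s$. For $K\ge2$ these times carry at least half of the total weight in \eqref{eq:identity}, because each multiple of $K$ in the sum is followed by a non-multiple whose weight is no smaller. The total weight is $\frac\alpha2\sum_{t<T}q^t=\frac12(1-q^T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that $\err$ is at least $2^{-13}$ times each of the three terms of the strongly convex bound. If $\eta>2/H$, then $|\hat v-v^*|=|1-\eta H|^Tv^*\ge v^*$, so $\err\ge\Delta/2$, which suffices for all three. Assume from now on that $\eta\le2/H$, and put $p=1-\eta\lambda\in(0,1]$.

\paragraph{Statistical term.}
At each step, the machine average of $u-u^*$ is multiplied by $p$ and receives independent centered noise of variance $\eta^2s^2/M$. By \eqref{eq:gap}, Cauchy--Schwarz and $\eta\lambda\sum_{t<T}p^t=1-p^T$,
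\begin{equation}\label{eq:slow}
\err\ge\frac\Delta2p^{2T}+\frac{\lambda\eta^2\sigma^2}{4M}\sum_{t<T}p^{2t}
\ge\frac\Delta2p^{2T}+\frac{\sigma^2}{4\lambda MT}(1-p^T)^2
\ge\frac18\min\left\{\Delta,\frac{\sigma^2}{\lambda MT}\right\}.
\end{equation}

\paragraph{Bias term.}
Let $K\ge2$. If $\eta\le1/(2\lambda T)$, then $p^T\ge1/2$ and \eqref{eq:slow} gives $\err\ge\Delta/8$. Otherwise $\alpha T\ge H/(8\lambda)\ge2$, so $q^T\le1/2$, and Lemma~\ref{lem:bias} gives $\E\hat y\ge s/(16\lambda T)$. By \eqref{eq:gap} and Jensen's inequality,
\[
\err\ge\frac H{16}(\E\hat y)^2\ge2^{-13}\frac{H\sigma^2}{\lambda^2T^2}.
\]

\paragraph{Heterogeneity term.}
Let $\delta=1-p^K$. If $\delta\le\frac{2\lambda}H+\frac1{4R}$, then $\delta\le1/2$, so $1-\delta\ge e^{-3\delta/2}$ and \eqref{eq:slow} gives
\[
\err\ge\frac\Delta2(1-\delta)^{2R}\ge\frac\Delta2e^{-3R\delta}\ge\frac\Delta5e^{-6\lambda R/H}.
\]
Otherwise, consider a round that starts at some $w\ge0$. Since $0\le\eta h_m\le1$, machine $m$ ends its local steps at
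\[
(1-\eta h_m)^Kw+\frac{\zeta_m}{h_m}\Big(1-(1-\eta h_m)^K\Big)\ \ge\ \frac\delta\lambda[\zeta_m]_+-\frac2H[-\zeta_m]_+ .
\]
By \eqref{eq:signs}, the average of these points is at least $\frac{\zeta_*}3\big(\frac\delta\lambda-\frac2H\big)\ge\frac{\zeta_*}{12\lambda R}\ge0$. The first round starts at $0$, so this applies to every round, and
\[
\err\ge\frac H8\hat w^2\ge\frac{H\zeta_*^2}{1152\,\lambda^2R^2}.
\]
The largest of three terms is at least a third of their sum, so the strongly convex bound follows.

\paragraph{Convex case.}
Let $\epsilon$ be the largest of the three summands in the convex bound, capped at $HB^2$. We may assume $\epsilon>0$. Use the same instance with
\begin{equation}\label{eq:choice}
\lambda=\frac{\epsilon}{16B^2},\qquad\Delta=\frac\epsilon{32},
\end{equation}
so that $\lambda\le H/16$ and $\|x^*\|\le B$. Since $\lambda B^2\le\epsilon$, for every $Q\ge0$ we have
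\begin{equation}\label{eq:convert}
\epsilon\le(QB^4)^{1/3}\ \Longrightarrow\ \frac Q{\lambda^2}\ge\epsilon,
\qquad\qquad
\epsilon\le(QB^2)^{1/2}\ \Longrightarrow\ \frac Q\lambda\ge\epsilon .
\end{equation}
According to which summand is largest, apply the first implication with $Q=H\zeta_*^2/R^2$ or $Q=H\sigma^2/T^2$, or the second with $Q=\sigma^2/(MT)$. For the first summand we also have $\epsilon\le HB^2/R$, so $e^{-6\lambda R/H}\ge e^{-3/8}\ge1/2$. In each case the corresponding strongly convex term is at least $\epsilon/64$. Hence $\err\ge2^{-19}\epsilon$, and both bounds hold with $c=2^{-21}$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Define $\zeta_m$ as in Appendix~\ref{app:main}, but with $\gamma=\bar\zeta$. Remove the coordinate $w$ and place the heterogeneity on $y$:
\[
f(x;(m,\xi))=\frac\lambda2(u-u^*)^2+\frac H2(v-v^*)^2+\phi(y)+\zeta_my+\xi\,(u+y).
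\]
This instance satisfies \eqref{eq:uniform}, and \eqref{eq:gap} holds without its last term. The identity \eqref{eq:identity} also still holds, because $\sum_m\zeta_m=0$. The next lemma uses the fact that, over a short window, the iterates cannot all stay near zero, since $\phi'$ would then be too small to cancel the accumulated terms $\zeta_m+\xi$.

\begin{lemma}\label{lem:window}
Let $K\ge2$, $0<\eta\le2/H$ and $\ell=\min\{K,1/\alpha\}$. Then
\[
\E\hat y\ge\frac{\eta}{384}\max\{\ell\bar\zeta,\sqrt\ell\,\sigma\}\,(1-q^T).
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor\ell/2\rfloor$. Since $\ell\ge2$, we have $n\ge\ell/4$, and also $2n\le K$ and $2\alpha n\le1$. Let $X$ be a sum of $n$ independent copies of $\xi$. From $\E X^2=ns^2$, $\E X^4\le3n^2s^4$ and H\"older's inequality, $\E|X|\ge s\sqrt{n/3}$. As $X$ is symmetric, $\E|n\zeta_m+X|\ge\max\{n|\zeta_m|,\E|X|\}$. Therefore
\[
D:=\frac1M\sum_m\E|n\zeta_m+X|\ge\max\left\{\frac23n\bar\zeta,\ s\sqrt{n/3}\right\}\ge\frac16\max\{\ell\bar\zeta,\sqrt\ell\,\sigma\}.
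\]
Fix $1\le r\le R$, and let $W=\{rK-2n,\dots,rK-1\}$ and $A=\sum_{t\in W}a_t$. For $t$ in the first half of $W$, the steps from $t$ to $t+n$ are all local, so
\[
\eta\sum_{j=t}^{t+n-1}(\zeta_m+\xi_j^m)=y_t^m-y_{t+n}^m-\eta\sum_{j=t}^{t+n-1}\phi'(y_j^m).
\]
Take expected absolute values, average over $m$, and use $|\eta\phi'(y)|\le2\alpha|y|$. This gives $\eta D\le a_t+a_{t+n}+2\alpha A$. Summing over the $n$ values of $t$,
\[
n\eta D\le(1+2\alpha n)A\le2A .
\]
Since $q^n\ge1-\alpha n\ge1/2$, every $t\in W$ has $q^{T-1-t}\ge q^{(R-r)K}/4$. The $R$ windows are disjoint, and $1-q^K\le\min\{1,\alpha K\}=\alpha\ell\le4\alpha n$. So \eqref{eq:identity} yields
\[
\E\hat y\ge\frac\alpha2\cdot\frac14\cdot\frac{n\eta D}2\cdot\frac{1-q^T}{1-q^K}\ge\frac{\eta D}{64}(1-q^T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For the strongly convex bound, it suffices to obtain each summand capped at $\Delta$. As before, $\eta>2/H$ gives $\err\ge\Delta/2$, so let $\eta\le2/H$. Then \eqref{eq:slow} gives the last summand. It also gives the first, because $p\ge1-2\lambda/H\ge e^{-3\lambda/H}$.

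If $\eta\le1/(2\lambda T)$, then $\err\ge\Delta/8$. Otherwise $q^T\le1/2$, and Lemma~\ref{lem:window} with Jensen's inequality gives
\[
\err\ge cH\max\big\{(\eta\ell)^2\bar\zeta^2,\ \eta\,(\eta\ell)\,\sigma^2\big\},
\qquad
\eta\ell=\min\left\{\eta K,\frac4H\right\}\ge\frac12\min\left\{\frac1{\lambda R},\frac1H\right\}.
\]
Together with $\eta>1/(2\lambda T)$, this gives the two middle summands.

For the convex bound, let $\epsilon$ be its largest summand capped at $HB^2$, and choose $\lambda$ and $\Delta$ by \eqref{eq:choice}. The corresponding strongly convex summand, capped at $\Delta$, is at least $\epsilon/64$. For the first summand this holds because $\lambda T/H\le1/16$, and for the others it follows from \eqref{eq:convert}.
\end{proof}

\section{Discussion of the boundary cases}\label{app:boundary}

We check that the two qualifications in Theorem~\ref{thm:main} are necessary.

\paragraph{The caps.}
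At $\eta=0$, and in the limit $\eta\to0$, the error is $F(0)-F^*$. This is at most $HB^2/2$ under the convex assumptions and at most $\Delta$ under the strongly convex ones. A bound valid for every stepsize therefore cannot grow without limit in $\sigma$.

\paragraph{The indicator.}
The result of \cite{wetal} on which \cite{wps} relies assumes $K\ge2$, and the bias term fails for $K=1$. To see this, take $K=1$ and $\eta=1/H$, and let $x_{\mathrm{GD}}$ be the result of $R$ exact gradient steps on $F$. The map $x\mapsto x-\nabla F(x)/H$ is nonexpansive and the noise is conditionally centered, so $\E\|\hat x-x_{\mathrm{GD}}\|^2\le R\sigma^2/(H^2M)$. By smoothness,
\[
\err\le2\big(F(x_{\mathrm{GD}})-F^*\big)+\frac{R\sigma^2}{HM}.
\]
The textbook bounds on $F(x_{\mathrm{GD}})-F^*$ are $HB^2/(2R)$ in the convex case and $\Delta e^{-\lambda R/H}$ in the strongly convex case. Take $M=R^4$ and let $R\to\infty$ with the other parameters fixed and $\sigma>0$. Uniformly over instances, the error is then $o(R^{-2/3})$ and $o(R^{-2})$ respectively, which is of smaller order than the bias term.

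\end{document}
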